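# Personalized Plans without Moment Assumptions: Minimax Regret under Additive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of a personalized plan from a randomized trial with $K$ treatments and $n$ patients per arm. Each response is a bounded but otherwise arbitrary patient effect, plus an independent error whose distribution is common to all arms. Apart from a known bound on its scale, the error distribution is unknown and unrestricted. It needs no moments, symmetry or density. For any class of plans of VC dimension $v$, we show that the minimax regret in mean effect has exact order
$$\sqrt{v/n}\;\frac{\log (n/v)}{\log\log (n/v)}$$
for large $n/v$. Our procedure also adapts to the error distribution. Its regret is $O(\sqrt{v/n})$ whenever the variance is finite or the characteristic function $\varphi$ satisfies $\int\log|\varphi(t)|\,(1+t^2)^{-1}dt>-\infty$. For error densities with two power tails of index below 2 and regularly decaying $\varphi$, it matches, up to constants, the best procedure that knows the error distribution. For a fixed class of plans, the optimal rate is thus $n^{-1/2}$ for symmetric stable errors of index below 1, but $\sqrt{\log\log n/n}$ for Cauchy errors.

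**Key Words:** Heavy tails; Logarithmic integral; Minimax regret; Personalized treatments

## 1. Introduction

A personalized plan is usually judged by the mean response of the patients who follow it (Qian and Murphy, 2011; Zhao et al., 2012). In a randomized trial this mean can be optimized without a correct regression model. For bounded responses, Kitagawa and Tetenov (2018) show that the minimax regret over a class of VC dimension $v$ has order $\sqrt{v/n}$. Zhou et al. (2023) treat several treatments. Heavy tails appear to destroy such guarantees. If only a moment of order $\alpha\in(1,2)$ is bounded, a mean cannot be estimated faster than $n^{-(1-1/\alpha)}$ (Devroye et al., 2016), and with heavier tails it need not exist.

Siriwardhana, Zhao, Datta and Kulasekera give this dependence on moments as a reason to move away from conditional means. They model the response to each of $K$ treatments as a single index function plus an error, with one error distribution for all arms. They then select the treatment that is most likely to dominate the others given a patient score. When the index models are correct, this is the treatment with the largest regression function, and they establish consistency of the selection. Their work raises the question that we answer here. With additive errors, does model-free selection by mean effect require moments at all, and what exactly do heavy tails cost?

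Most existing methods that avoid moments either change the criterion or model the effects. Wang et al. (2018) optimize a quantile, and Parnas et al. (2026) optimize a preference probability. Zhong et al. (2021) allow errors without a mean in bandit problems, but use symmetric errors and a correct linear model. Athey et al. (2023) allow heavy tails in experiments under a parametric model for the treatment effect. The closest work we know is the noisy location estimation of Diakonikolas et al. (2023). They consistently estimate the difference between the means of two variables of finite variance, each observed with added noise that has the same law in both samples and an atom at zero. To our knowledge, the minimax rate was not known even for two treatments and no covariates.

We take each response to be a bounded patient effect, which may depend arbitrarily on treatment, covariates and unobserved characteristics, plus an independent error with a common law. In this model, dropping every moment condition costs exactly a factor $\log(n/v)/\log\log(n/v)$. For a given error law, our regret bound is the usual one with the error variance truncated at a certain level. That level is a logarithmic integral of the characteristic function, and it can be estimated from the data. A matching lower bound holds separately for each law in a family that includes the symmetric stable and Student laws of index below 2. We also find the minimax rate when the effects have only a $p$th moment. Finally, we give an explicit bounded transformation of the responses that nearly preserves all conditional mean effects.

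Several tools are borrowed. Removing a common unknown factor by cross-multiplication is the cross-relation method of blind channel identification (Xu et al., 1995). Delaigle and Hall (2016) use a related cancellation in deconvolution. Our transformation is a deconvolution kernel in the sense of Stefanski and Carroll (1990), with the response distribution in place of the error distribution. The logarithmic integral is classical in the theory of quasi-analytic functions (Koosis, 1988).

Section 2 describes the procedure and states its properties. Section 3 evaluates the rates for common error distributions, Section 4 gives the transformation, and Section 5 is a discussion. Complete proofs are in the Appendix.

## 2. Treatment Selection

Let $X$ be a patient's covariate, with values in any measurable space whose points are measurable. The response to treatment $a$ is
$$Y_a=G_a+\epsilon_a,\qquad a=1,\dots,K. \tag{1}$$
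No model is imposed on the joint law of $X$ and the effects $G_a$. Taking $\epsilon_a=0$ gives the usual bounded response model. Taking $G_a=g_a(\beta_a'X)$ gives single index models with bounded links.

The data are $K$ independent samples. Sample $a$ consists of iid copies $(X_{aj},Y_{aj})$, $j=1,\dots,n$, of $(X,Y_a)$.

A plan $\pi$ maps covariates to treatments. Its value, and its regret relative to a class $\Pi$, are
$$V(\pi)=E\,G_{\pi(X)},\qquad R(\pi)=\sup_{\pi'\in\Pi}V(\pi')-V(\pi).$$
If the errors have a mean, $R$ is the usual loss in mean response. We take $\Pi$ countable to avoid measurability questions. Let $v$ be the largest VC dimension of the $K$ classes of sets $\{\pi^{-1}(a):\pi\in\Pi\}$, and suppose that $1\le v\le n$. Let $\pi_0$ give treatment 1 to everyone. We estimate the gains $\Delta(\pi)=V(\pi)-V(\pi_0)$.

Write $\tilde\mu(t)=\int e^{itx}\mu(dx)$. Let $\varphi$ be the characteristic function of the errors and $\mu_\pi$ the law of $G_{\pi(X)}$. Under Assumption 1 below, the response under $\pi$ has characteristic function $\phi_\pi=\tilde\mu_\pi\varphi$. An unbiased estimator is
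$$\hat\phi_\pi(t)=1+\frac1n\sum_{a=1}^K\sum_{j=1}^n I\{\pi(X_{aj})=a\}\,(e^{itY_{aj}}-1).$$
We use the subscript $0$ for $\pi_0$. The identity $\phi_\pi\tilde\mu_0=\phi_0\tilde\mu_\pi$ does not involve $\varphi$. For a bandwidth $k\ge1$ we therefore consider
$$Q_{\pi,k}(\xi,\zeta)=\int|\hat\phi_\pi\tilde\zeta-\hat\phi_0\tilde\xi|\,w_k\,dt,\qquad w_k(t)=\frac{k^2}{(1+k|t|)^3}. \tag{2}$$
This is a convex, weakly continuous function of a pair $(\xi,\zeta)$ of probability measures on $[-1,1]$.

To choose $k$, put
$$\delta=\sqrt{v/n},\qquad L=1+\tfrac14\log(n/v),\qquad m(t)=\frac{L}{\log(e+L/|t|)},\qquad \ell=m(1).$$
Thus $\ell\asymp\log(n/v)/\log\log(n/v)$ for large $n/v$. For a characteristic function $\phi$, define
$$\kappa[\phi]=1+\int_{-\infty}^{\infty}\min\Big\{\log\frac1{|\phi(t)|},\,m(t)\Big\}\frac{dt}{1+t^2}. \tag{3}$$

The procedure sets $\hat\kappa=\kappa[\hat\phi_0]$, finds a minimizer $(\xi_\pi,\zeta_\pi)$ of $Q_{\pi,\hat\kappa}$, and returns
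$$\hat\Delta(\pi)=\int x\,d\xi_\pi-\int x\,d\zeta_\pi,\qquad \hat\pi\in\arg\max_{\pi\in\Pi}\hat\Delta(\pi). \tag{4}$$
Plans that agree on the sample are given the same minimizer, so the maximum is attained. The laws $\mu_\pi$ and $\mu_0$ need not be identifiable. Only the difference of their means is recovered.

### 2.1 Theoretical Properties

**Assumption 1.** Each $\epsilon_a$ is independent of $(X,G_a)$, and all $\epsilon_a$ have the same law $\nu$.

**Assumption 2.** $|G_a|\le1$ for all $a$, and $\nu([-1,1])\ge3/4$.

**Remark 1.** Assumption 2 says that we know a number $B$ that bounds the effects and three quarters of the errors, and that we use $B$ as the unit. Every error law qualifies when $B$ is large enough.

Let
$$\Omega=\log(1/|\varphi|)\in[0,\infty],\qquad \kappa=\kappa[\varphi],\qquad \sigma^2(k)=1+\int\min(y^2,k^2)\,\nu(dy).$$
The following inequality is the basis of the procedure. It bounds a difference of means by the discrepancy that remains after the error has been added.

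**Lemma 1.** *Let $\nu([-1,1])\ge3/4$, and let $D$ be the difference of the characteristic functions of two laws on $[-2,2]$. There is an absolute constant $C$ such that, for every $k\ge\kappa$,*
$$|D'(0)|\le C\Big\{e^{-2L}+\int|D\varphi|\,w_k\,dt\Big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, with $C$ depending only on $K$,*
$$E\,R(\hat\pi)\le 2E\sup_{\pi\in\Pi}|\hat\Delta(\pi)-\Delta(\pi)|\le C\,\sigma(\kappa)\sqrt{v/n}.$$
*Moreover $\kappa\le8\ell$. The regret is therefore at most $C\ell\sqrt{v/n}$ for all such $\nu$. It is $O(\sqrt{v/n})$ if $\nu$ has finite variance, or if*
$$\mathcal I(\nu)=\int\frac{\Omega(t)}{1+t^2}\,dt<\infty. \tag{5}$$

For lower bounds, define
$$\mathcal R_n(\nu)=\inf\sup E\,R.$$
The infimum is over all procedures, which may use knowledge of $\nu$. The supremum is over all laws of $(X,G_1,\dots,G_K)$ with $|G_a|\le1$. The next assumption is used only for lower bounds.

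**Assumption 3.** For some $\alpha\in(0,2)$ and positive constants $c_0,C_0,\beta$, the law $\nu$ has a density $f$, and
$$c_0\le(1+|y|)^{1+\alpha}f(y)\le C_0\quad(y\in\mathbb R),\qquad \Omega(t')\ge c_0(t'/t)^\beta\,\Omega(t)\quad(t'\ge t\ge1).$$

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal R_n(\nu)\ge c\sqrt{v/n}$ for an absolute constant $c>0$. If Assumption 3 also holds, then*
$$\mathcal R_n(\nu)\asymp\sigma(\kappa)\sqrt{v/n}\asymp\kappa^{1-\alpha/2}\sqrt{v/n},$$
*with constants depending only on $\nu$ and $K$. For these laws and a fixed $\Pi$, the rate $n^{-1/2}$ is attainable if and only if (5) holds.*

Thus (4) is rate optimal for each of these laws without being told which one applies.

We next consider whole classes of error laws. For $0\le\alpha<2$ let
$$\mathcal N_\alpha=\{\nu:\ \nu(|y|>r)\le r^{-\alpha}/4\text{ for all }r\ge1\}.$$
The class $\mathcal N_0$ contains every law allowed by Assumption 2.

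**Theorem 3.** *Under Assumptions 1 and 2, for $0\le\alpha<2$,*
$$\sup_{\nu\in\mathcal N_\alpha}\mathcal R_n(\nu)\asymp\ell^{\,1-\alpha/2}\sqrt{v/n},$$
*with constants depending only on $\alpha$ and $K$. Procedure (4) attains this order uniformly over $\mathcal N_\alpha$.*

Moments of the effects, unlike moments of the errors, change the power of $n$.

**Theorem 4.** *Keep Assumption 1 and $\nu\in\mathcal N_0$, but replace $|G_a|\le1$ by $\sum_aE|G_a|^p\le1$ for a known $p>1$. The minimax regret over this model has order $(v/n)^{(p-1)/(2p)}$, with constants depending only on $p$ and $K$.*

**Remark 2.** Small departures from the model have a small effect. Suppose each sample is iid from a law within total variation $\varepsilon$ of the corresponding law in a model satisfying Assumptions 1 and 2. With the fixed bandwidth $k=8\ell$, the expected regret relative to that model is at most $C\ell(\delta+\varepsilon)$.

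**Remark 3.** Criterion (2) also gives confidence intervals under Assumptions 1 and 2. Fix one plan $\pi$, and take $v=1$ and $k=8\ell$. Consider the values of $\int x\,d\xi-\int x\,d\zeta$ over all pairs with $Q_{\pi,k}\le3k/(\gamma\sqrt n)$. They form an interval that covers $\Delta(\pi)$ with probability at least $1-\gamma$. Its expected length is at most $C\ell/(\gamma\sqrt n)$.

## 3. Rates for Common Error Distributions

Table 1 lists consequences of Theorems 1–3. Each law is scaled to satisfy Assumption 2, and constants may depend on the law. We write $\Lambda=\log(e+L)$, which has order $\log\log(n/v)$ for large $n/v$.

| Error distribution | Order of minimax regret divided by $\sqrt{v/n}$ |
|---|---|
| Finite variance | $1$ |
| Bounded on one side, such as Pareto with any index | $1$ |
| Symmetric stable, $0<\alpha<1$ | $1$ |
| Cauchy | $\Lambda^{1/2}$ |
| Student with $\alpha<2$ degrees of freedom | $\Lambda^{1-\alpha/2}$ |
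| Symmetric stable, $1<\alpha<2$ | $\ell^{(\alpha-1)(2-\alpha)/(2\alpha)}$ |
| Worst case over $\mathcal N_\alpha$, $0<\alpha<2$ | $\ell^{1-\alpha/2}$ |
| Worst case over all laws | $\ell$ |

Table 1: The cost of the error distribution. Procedure (4) attains every entry.

For a law bounded on one side, $\varphi$ extends analytically to a half-plane. Condition (5) then follows from inequality (P) in the Appendix, applied at $z=i$ or $z=-i$.

The symmetric stable and Student laws of index $\alpha<2$ satisfy Assumption 3. For $t\ge1$ they have $\Omega(t)\asymp t^\alpha$ and $\Omega(t)\asymp t$, respectively. There are three cases.

- If $\Omega(t)\asymp t^\alpha$ with $\alpha<1$, then (5) holds.
- If $\Omega(t)\asymp t$, the minimum in (3) has order $\min(t,L)$ for $t\ge1$, so $\kappa\asymp\Lambda$.
- If $\Omega(t)\asymp t^\alpha$ with $\alpha>1$, then $\Omega$ and $m$ are comparable at $t\asymp\ell^{1/\alpha}$, and $\kappa\asymp\ell^{1-1/\alpha}$.

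Heavier tails therefore need not make selection harder. Among symmetric stable laws the slowest rate occurs at $\alpha=\sqrt2$, while every index below 1 gives the same rate as normal errors.

## 4. A Transformation of the Responses

Procedure (4) solves a convex program for each plan. A slightly weaker guarantee can be obtained by transforming the responses once and then using an existing method.

Compute $\hat\phi_0$ from an independent pilot sample of $n\ge2$ responses to treatment 1. Let $\bar\phi(t)=\hat\phi_0(t)$ if $|\hat\phi_0(t)|\ge1/6$, and $\bar\phi(t)=1$ otherwise. With $k=2\log n$, define
$$W(t)=\frac{\sin 3kt}{\pi t}\Big(\frac{\sin kt}{kt}\Big)^2e^{-kt^2},\qquad \hat\psi(y)=\operatorname{Re}\Big\{i\int_{-1/2}^{1/2}W'(t)\frac{e^{ity}}{\bar\phi(t)}\,dt\Big\}.$$

**Theorem 5.** *Under Assumptions 1 and 2, $\sup_y|\hat\psi(y)|\le C\log n$ and $E\hat\psi(Y_a)^2\le C\sigma^2(k)$. Furthermore,*
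$$E\sup_{|g|\le1}\Big|\int\hat\psi(g+y)\,\nu(dy)-\{g-V(\pi_0)\}\Big|\le\frac{C\sigma(k)}{\sqrt n}. \tag{6}$$
*A plan in $\Pi$ that maximizes $\sum_{a,j}I\{\pi(X_{aj})=a\}\hat\psi(Y_{aj})$ has expected regret at most $C\sigma(k)\sqrt{v/n}$. Here $C$ depends only on $K$.*

By (6), the regression function of $\hat\psi(Y_a)$ equals $E[G_a\mid X]$ up to a common constant and a uniform error $O_p(\log n/\sqrt n)$. This holds even when $E[Y_a\mid X]$ does not exist. The maximization in Theorem 5 is the weighted classification problem that underlies outcome weighted learning (Zhao et al., 2012).

## 5. Discussion

With bounded effects and independent errors that share one law, selection by mean effect needs neither error moments nor a regression model. The worst-case price is less than one logarithm. Within the family of Assumption 3, condition (5) decides whether any price is paid.

The cancellation in (2) relies on the common error law. Bounded heteroscedasticity can be absorbed in $G_a$, and Remark 2 covers small departures. Tails that vary freely with the covariates or the treatment are outside our results. We have also not shown that (4) is optimal for every individual law that fails Assumption 3. The constants have not been optimized, and finite sample performance remains to be studied.

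## Bibliography

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Statist. Soc. B* 85.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Statist. Soc. B* 78.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Diakonikolas, I., Karmalkar, S., Park, J. and Tzamos, C. (2023). First order stochastic optimization with oblivious noise. *NeurIPS*.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

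Parnas, D., Even, M., Josse, J. and Shalit, U. (2026). Preference-based conditional treatment effects and policy learning. arXiv:2602.03823.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* 39.

Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. Personalized plans with multiple treatments. Manuscript, University of Louisville.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Zhou, Y., Song, R. and Sherwood, B. (2018). Quantile-optimal treatment regimes. *J. Amer. Statist. Assoc.* 113.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *J. Amer. Statist. Assoc.* 107.

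Zhong, H., Huang, J., Yang, L. F. and Wang, L. (2021). Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. arXiv:2110.13876.

Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Oper. Res.* 71.

## Appendix

The letters $c,C$ denote positive constants that may change between lines and never depend on $n$ or $\Pi$. We use three published results.

**(P) Poisson inequality** (Koosis, 1988, Chapter III). Let $F$ be analytic in the upper or lower half-plane and continuous up to its boundary, with $|F(z)|\le Me^{b|\operatorname{Im}z|}$. In that half-plane,
$$\log|F(z)|\le b|\operatorname{Im}z|+\frac1\pi\int\frac{|\operatorname{Im}z|}{|t-z|^2}\log|F(t)|\,dt.$$

**(R) Remez inequality** (Borwein and Erdélyi, 1995, Section 5.1). If $P$ is a polynomial of degree at most $d$ and $S$ is a measurable subset of an interval $J$, then
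$$\max_J|P|\le(4|J|/|S|)^d\sup_S|P|.$$
Complex coefficients are covered by applying the real case to $\operatorname{Re}(e^{i\theta}P)$.

**(M) Maximal inequality** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Let $\mathbb P_n$ be the empirical measure of $n$ iid copies of $(X,Y)\sim\mathbb P$. For a countable class of sets $S$ of VC dimension at most $v$ and a fixed function $q$,
$$E\sup_S\big|(\mathbb P_n-\mathbb P)\{I(X\in S)q(Y)\}\big|\le C\sqrt{v/n}\,\|q(Y)\|_2 .$$

We also record some elementary bounds. For $|t|\le1$,
$$|\varphi(t)|\ge\tfrac34\cos t-\tfrac14\ge e^{-2}. \tag{7}$$
The function $m$ increases on $(0,\infty)$, with $m\le L$ and $m(1)\ge3/4$. For $t\ge T$ we have $e+L/T\le(t/T)(e+L/t)$, so $m(t)\le m(T)\{1+\log(t/T)\}$. Consequently
$$m(2T)\le2m(T),\qquad\int_T^\infty\frac{m(t)}{t^2}\,dt\le\frac{2m(T)}T,\qquad\kappa\le1+6\ell\le8\ell. \tag{8}$$
Finally, $\min(1,|ty|)\le(|t|+1/k)\min(|y|,k)$. Hence, under Assumption 2,
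$$\|e^{itY_a}-1\|_2\le C(|t|+1/k)\sigma(k),\qquad\int(|t|+1/k)w_k\,dt=2,\qquad\int w_k\,dt=k. \tag{9}$$
We abbreviate $m_j=m(2^j)$.

### Proof of Lemma 1

Let $\eta$ be the expression in braces, and let $F(z)=D(z)/z$. Then $F$ is the Fourier transform of a function on $[-2,2]$ with $L^1$ norm at most 4. Thus $|F(z)|\le4e^{2|\operatorname{Im}z|}$, and $|F^{(d)}|\le4\cdot2^d$ on $\mathbb R$. On the real line put
$$u=\log^+(|F|/\eta),\qquad h=|F\varphi|/\eta .$$
We have $u\le2L+\log4$ and $u\le\Omega+\log^+h$.

*Step 1: reduction to a logarithmic integral.* The function $\log|F(z/k)|$ is subharmonic, so its value at 0 is at most its average over the unit disc. Apply (P) at each non-real point of the disc. The disc average of $|\operatorname{Im}z|/|s-z|^2$ is at most $C/(1+s^2)$. Hence
$$\log\frac{|F(0)|}\eta\le2+C\int u(t)\frac{k\,dt}{1+k^2t^2}. \tag{10}$$

Let $r(s)=|s|(1+s^2)/(1+|s|)^3\le1$. The definition of $\eta$ gives
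$$\int h(s/k)\,r(s)\,\frac{ds}{1+s^2}\le1 .$$
Also $\log^+h\le hr+\log(1/r)$, and $\log(1/r)$ is integrable against $(1+s^2)^{-1}$. Therefore
$$\int\log^+h(t)\frac{k\,dt}{1+k^2t^2}\le C,\qquad\text{and so}\qquad\int\frac{\log^+h(t)}{1+t^2}\,dt\le Ck. \tag{11}$$
By (7) and (11), the range $|t|\le1$ contributes at most $C$ to (10). It remains to prove
$$\int_{|t|>1}u(t)\,t^{-2}dt\le Ck. \tag{12}$$
From (3), (11) and $k\ge\kappa$ we already have the capped version
$$\int\frac{\min(u,m)}{1+t^2}\,dt\le Ck. \tag{13}$$

*Step 2: local growth.* Let $M_j=\max_{|t|\le2^j}u(t)$ for $j\ge0$. We claim that if $S$ occupies at least a quarter of $[-2^j,2^j]$, then
$$M_j\le\sup_Su+Cm_j. \tag{14}$$
Put $T=2^j$. If $T\ge L$, then $m_j\ge3L/4$, and the claim follows from $u\le2L+\log4$.

Otherwise let $x=L/T>1$ and $d=\lceil C_1m_j\rceil$. For a large absolute constant $C_1$,
$$d/T\ge C_1x/\log(e+x)\ge2e\sqrt{e+x}.$$
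On $[-T,T]$, the Taylor polynomial of $F$ of degree $d-1$ then has error at most
$$4(2eT/d)^d\le4(e+x)^{-d/2}\le4e^{-C_1L/2}\le\eta .$$
Now (R) gives $\max_{[-T,T]}|F|\le\eta+16^d(\sup_S|F|+\eta)$, which proves (14).

*Step 3: removing the cap.* By (7) and (11), $\int_{-1}^1u\le Ck$. So $u\le Ck$ on half of $[-1,1]$, and (14) gives $M_0\le C(k+m_0)$.

For $j\ge1$ let $A_j$ be the average of $\min(u,m_j)$ over $I_j=\{2^{j-1}<|t|\le2^j\}$. By (8) and (13), $\sum_j2^{-j}A_j\le Ck$. Call $j$ *good* if $A_j\le m_j/2$.

If $j$ is good, then $u<m_j$ on at least half of $I_j$, so $M_j\le Cm_j$ by (14). Thus $u\le C\min(u,m_j)$ on $I_j$, and the average of $u$ over $I_j$ is at most $CA_j$.

If $j$ is not good, then $m_j<2A_j$, and (14) gives $M_j\le M_{j-1}+Cm_j$. Iterate back to the last good index, or to 0 if there is none. Since the $m_l$ increase, this yields $M_j\le C(k+\sum_{l\le j}A_l)$.

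In both cases the average of $u$ over $I_j$ is at most $C(k+\sum_{l\le j}A_l)$. Multiplying by $2^{-j}$ and summing proves (12). Since $F(0)=D'(0)$, the lemma follows from (10). ∎

### Proof of Theorem 1

We first control the bandwidth. Apply (P) to $\tilde\mu_0$ at $z=i$, where $\tilde\mu_0(i)\ge e^{-1}$. This gives
$$\int\frac{\log(1/|\tilde\mu_0|)}{1+t^2}\,dt\le2\pi,$$
so $\kappa\le\kappa[\phi_0]\le\kappa+2\pi$. The map $x\mapsto\min\{\log(1/x),m(t)\}$ has Lipschitz constant at most $e^L$. Hence
$$E(\hat\kappa-\kappa[\phi_0])^2\le\pi^2e^{2L}/n\le C\delta .$$
By Chebyshev's inequality, the event $\mathcal E=\{\kappa/2\le\hat\kappa\le8\kappa\}$ has probability at least $1-C\delta$. On $\mathcal E$, the weights $w_{\hat\kappa}$ and $w_\kappa$ are within a constant factor of each other.

Let $Z=\sup_{\pi\in\Pi}|\hat\phi_\pi-\phi_\pi|+|\hat\phi_0-\phi_0|$. Applying (M) in each arm and using (9),
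$$E\int Zw_\kappa\,dt\le C\delta\,\sigma(\kappa). \tag{15}$$

For any pair $(\xi,\zeta)$, put $D=\tilde\mu_\pi\tilde\zeta-\tilde\mu_0\tilde\xi$. Then
$$D'(0)=i\Big\{\Delta(\pi)-\int x\,d\xi+\int x\,d\zeta\Big\},\qquad D\varphi=\phi_\pi\tilde\zeta-\phi_0\tilde\xi .$$
For every $k$, the triangle inequality gives
$$\int|D\varphi|w_k\le Q_{\pi,k}(\xi,\zeta)+\int Zw_k,\qquad Q_{\pi,k}(\mu_\pi,\mu_0)\le\int Zw_k. \tag{16}$$
At the minimizer, therefore, $\int|D\varphi|w_{\hat\kappa}\le2\int Zw_{\hat\kappa}$. On $\mathcal E$, Lemma 1 with $k=\kappa$ yields
$$\sup_\pi|\hat\Delta(\pi)-\Delta(\pi)|\le C\Big(\delta+\int Zw_\kappa\Big).$$
Off $\mathcal E$ the left side is at most 4. Taking expectations and using (15) proves the main bound. The other claims follow from (8) and $\kappa\le1+\mathcal I(\nu)$. ∎

Remarks 2 and 3 follow from (16) and Lemma 1 with $k=8\ell\ge\kappa$. For Remark 2, the mean of each $\hat\phi_\pi(t)$ moves by at most $4K\varepsilon$, so $EZ(t)\le C(\delta+\varepsilon)$. For Remark 3, a variance calculation for a single plan gives $EZ(t)\le3/\sqrt n$, and Markov's inequality gives the coverage.

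### Two lemmas for the lower bounds

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The first lemma is the usual hypercube argument of Assouad.

**Lemma 2.** *Suppose that two laws $\mu_\pm$ on $[-1,1]$ have means $\bar g\pm\theta$, and that $H^2(\mu_+*\nu,\mu_-*\nu)\le\delta^2/4$. Then $\mathcal R_n(\nu)\ge\theta/4$.*

*Proof.* Choose a treatment $a$ and points $x_1,\dots,x_v$ shattered by the sets $\pi^{-1}(a)$. Let $X$ be uniform on these points. For $\tau\in\{+,-\}^v$, let $G_a$ have law $\mu_{\tau_j}$ given $X=x_j$, and let all other effects equal $\bar g$.

Some plan in $\Pi$ gives treatment $a$ exactly at the points with $\tau_j=+$. The regret of any plan is $\theta/v$ times the number of points at which it makes the other decision.

Changing one sign changes the law of the data by a squared Hellinger distance of at most $(n/v)\delta^2/4=1/4$. The total variation distance is then at most $1/2$. For uniformly random $\tau$, each decision is therefore wrong with probability at least $1/4$. ∎

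**Remark 4.** For procedures that choose from $\Pi$, unobserved heterogeneity is not essential to this bound. Suppose $X$ has a real coordinate that the plans ignore. Make it uniform on $M$ values, and draw $g_a$ independently from $\mu_{\tau_j}$ at each of the $M$ covariate points attached to $x_j$. As $M\to\infty$, the probability that two patients share a point tends to zero. The average of $g_a$ over these points tends to the mean of $\mu_{\tau_j}$. The same bound then holds with $G_a=g_a(X)$.

The second lemma constructs a perturbation supported in $[-1,1]$ which, after the error is added, behaves as if it were spread over an interval of length about $\kappa$.

**Lemma 3.** *Let $\nu$ satisfy Assumptions 2 and 3. There are constants $c,C,C_2$, depending only on $\nu$, with the following property. If $\kappa\ge C_2$, there exist $k\ge\max(1,c\kappa)$ and a signed measure $\lambda$ on $[-1,1]$ with*
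$$\lambda(\mathbb R)=0,\qquad\int x\,d\lambda=1,\qquad k\,|\lambda|(\mathbb R)\le e^L,$$
*such that*
$$|\lambda*f^*(y)|\le Ck^{-2}(1+|y|/k)^{-1-3\alpha/4}\quad\text{a.e.} \tag{17}$$
*for every probability density $f^*$ with $|\tilde f^*|\le|\varphi|$ and $f^*(y)\le C_0k^\alpha|y|^{-1-\alpha}$.*

*Proof.* *Step 1: scales.* Since $\nu$ has a density, $\Omega(1)>0$. Assumption 3 then gives $\Omega(t)\ge ct^\beta$ for $t\ge1$. Let $J$ be the first $j\ge0$ with $\Omega(2^j)\ge m_j$. For $0\le j\le J$ put $b_j=\min\{\Omega(2^j),m_j\}$. We have
$$b_j\le C2^{-\beta(J-j)}m_J,\qquad\kappa\le C\Big(1+\sum_{j\le J}2^{-j}b_j\Big). \tag{18}$$
For $j<J$, the first inequality follows from Assumption 3 and $\Omega(2^{J-1})<m_J$. For $j=J$ it is immediate. For the second, use (7) on $[0,1]$, Assumption 3 on each $[2^{j-1},2^j]$ with $1\le j\le J$, and (8) beyond $2^J$.

For a small constant $c_1>0$, set
$$d_j=\lfloor c_1b_j\rfloor,\qquad\gamma_j=\frac{d_j}{e\,2^{j+2}},\qquad k=\sum_{j\le J}\gamma_j,\qquad N=3\sum_{j\le J}d_j .$$
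Constants that multiply $c_1$ below do not depend on $c_1$. Once $c_1$ is fixed, (18) shows that $k\ge\max(1,c\kappa)$ if $C_2$ is large enough.

*Step 2: the measure.* Define
$$U(z)=\prod_{j\le J}\sum_{r=0}^{d_j}\frac{(\gamma_jz)^r}{r!},\qquad P(z)=z\Big(\frac{U(z)-1}{kz}\Big)^3,\qquad D(z)=P(iz)\Big(\frac{\sin(z/N)}{z/N}\Big)^N .$$
Since $U(0)=1$ and $U'(0)=k$, we have $P(0)=0$ and $P'(0)=1$. The polynomial $P$ has nonnegative coefficients and degree at most $N$.

The function $\sin(z/N)/(z/N)$ is the transform of the uniform law on $[-1/N,1/N]$. Its product with $iz$ is the transform of a real signed measure on $\{\pm1/N\}$ with total variation $N$. Hence $D=\tilde\lambda$ for a real signed measure $\lambda$ on $[-1,1]$. This measure has mass 0 and first moment 1, and
$$k|\lambda|(\mathbb R)\le kP(N)\le U(N)^3 .$$

By (18), $N\le Cc_1m_J\le L$ for small $c_1$. The $j$th factor of $U(N)$ is at most $\{e\max(1,N2^{-j})\}^{d_j}$. Therefore
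$$\log U(N)\le Cc_1m_J\sum_{j\le J}2^{-\beta(J-j)}\{\log(e+L2^{-J})+J-j\}\le Cc_1L .$$
This is at most $L/3$ for small $c_1$, which gives the bound on $|\lambda|(\mathbb R)$.

*Step 3: size of the transform.* Put $\Omega_0=0$, and $\Omega_l=\inf_{|t|\ge2^{l-1}}\Omega(t)$ for $l\ge1$. Consider the region $|z|\le2^{l+2}$, $|\operatorname{Im}z|\le1/k$. By the integral form of the Taylor remainder, the $j$th factor of $U(iz)$ has modulus at most
$$e^{\gamma_j/k}\Big(1+\frac{(\gamma_j|z|)^{d_j+1}}{(d_j+1)!}\Big)\le e^{\gamma_j/k}\big(1+2^{(l-j)(d_j+1)}\big).$$
The exponentials have product $e$, and the brackets with $j\ge l$ have a bounded product. Factors with $d_j=0$ equal 1. For $j<l$ and $d_j\ge1$, the bracket is at most $2^{3(l-j)d_j}$. Assumption 3 also gives $d_j\le Cc_12^{-\beta(l-j)}\Omega_l$ for $j<l$. Hence $|U(iz)|\le Ce^{Cc_1\Omega_l}$ in the region.

The last factor of $D$ has modulus at most $e^{|\operatorname{Im}z|}\le e$. Using the maximum principle for $\{U(iz)-1\}/(kz)$ on $|z|\le1/k$, we obtain throughout the region
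$$|D(z)|\le Ck^{-1}(1+k|z|)^{-2}e^{Cc_1\Omega_l}. \tag{19}$$

*Step 4: adding the error.* Take a smooth partition of unity $(\chi_l)_{l\ge0}$ whose derivatives of order at most 4 are uniformly bounded. Let $\chi_0$ be supported in $|t|\le2$, and $\chi_l$ in $2^{l-1}\le|t|\le2^{l+1}$ for $l\ge1$. Let $\lambda_l$ be the function with transform $D\chi_l$. If $\Omega_l=\infty$, then $\lambda_l*f^*=0$, so we consider only $l$ with $\Omega_l<\infty$.

Cauchy's estimate on discs of radius $1/k$, together with (19), gives
$$\int|(D\chi_l)^{(r)}|\,dt\le Ck^{r-2}e^{Cc_1\Omega_l},\qquad 0\le r\le4 .$$
By Fourier inversion,
$$|\lambda_l(y)|\le Ck^{-2}e^{Cc_1\Omega_l}(1+|y|/k)^{-4}.$$
It follows that
$$|\lambda_l*f^*(y)|\le Ck^{-2}e^{Cc_1\Omega_l}\min\{e^{-\Omega_l},\,(1+|y|/k)^{-1-\alpha}\}.$$
The first bound in the minimum comes from Fourier inversion and $|\tilde f^*|\le|\varphi|$. The second is immediate for $|y|\le2k$. For $|y|>2k$, split $\int\lambda_l(y-x)f^*(x)\,dx$ at $|x|=|y|/2$. Use the decay of $\lambda_l$ on the inner part and the tail bound on $f^*$ on the outer part.

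Bound the minimum by the geometric mean with weights $\vartheta=\alpha/(4+4\alpha)$ and $1-\vartheta$. Choose $c_1$ so that $Cc_1\le\vartheta/2$. Then
$$|\lambda_l*f^*(y)|\le Ck^{-2}e^{-\vartheta\Omega_l/2}(1+|y|/k)^{-1-3\alpha/4}.$$
Since $\Omega_l\ge c2^{\beta l}$ for $l\ge1$, these bounds are summable. By (19), $D\tilde f^*$ is integrable, so $\lambda*f^*=\sum_l\lambda_l*f^*$ almost everywhere. This proves (17). ∎

### Proof of Theorem 2

First let $\mu_\pm$ be the laws on $\{-1,1\}$ with means $\pm\delta/4$. Then $H^2(\mu_+,\mu_-)\le\delta^2/4$, and convolution does not increase $H$. Lemma 2 gives $\mathcal R_n(\nu)\ge\delta/16$ for every $\nu$.

Under Assumption 3, $\sigma(k)\asymp k^{1-\alpha/2}$ for $k\ge1$. The upper bound is Theorem 1. For the lower bound we may now suppose $\kappa\ge C_2$.

Take $k$ and $\lambda$ from Lemma 3. Let $f^*$ be as in that lemma, and suppose in addition that, for some $\rho\in(0,1]$,
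$$f^*(y)\ge c\rho\,k^{-1}(1+|y|/k)^{-1-\alpha}. \tag{20}$$
Put $\theta=c_2\delta k\sqrt\rho$. Since $\delta e^L\le e$, we have $\theta|\lambda|(\mathbb R)\le1$ for small $c_2$. Let $\mu$ be $\theta|\lambda|$ plus the point mass at 0 needed to make the total mass one. Then $\mu_\pm=\mu\pm\theta\lambda$ are laws on $[-1,1]$ whose means differ by $2\theta$.

As $k\ge1$, the density $\mu*f^*$ also satisfies (20), with a smaller $c$. By (17),
$$H^2(\mu_+*f^*,\mu_-*f^*)\le2\theta^2\int\frac{(\lambda*f^*)^2}{\mu*f^*}\le\frac{C\theta^2}{\rho k^3}\int\Big(1+\frac{|y|}k\Big)^{-1-\alpha/2}dy\le Cc_2^2\delta^2 .$$
For small $c_2$, Lemma 2 gives
$$\mathcal R_n(f^*)\ge c\,\delta k\sqrt\rho . \tag{21}$$
The choice $f^*=f$ satisfies (20) with $\rho=k^{-\alpha}$. This proves the lower bound.

Finally, for fixed $v$, monotone convergence gives $\kappa\to1+\mathcal I(\nu)$ as $n\to\infty$. This proves the last assertion. ∎

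### Proof of Theorem 3

On $\mathcal N_\alpha$ we have $\sigma^2(k)\le Ck^{2-\alpha}$. The upper bound follows from Theorem 1.

For $0<\alpha<2$, let $\nu$ be the law of $b(S_1+S_2)$, where $b>0$ is a small constant. Here $S_1$ is symmetric $\alpha$-stable, and $S_2$ is independent of $S_1$ with density proportional to $(\sin y/y)^4$. The density of $\nu$ has order $(1+|y|)^{-1-\alpha}$, and $\nu\in\mathcal N_\alpha$ for small $b$.

The characteristic function of $S_2$ is a multiple of the fourfold convolution of $I_{[-1,1]}$. So $\varphi$ is nonnegative, nonincreasing in $|t|$, and zero for $|t|\ge4/b$. Assumption 3 therefore holds with $\beta=1$, and (3) gives $\kappa\ge c\ell$. Theorem 2 now gives the lower bound.

For $\alpha=0$, start from the law just constructed with index 1, taking $b$ so small that $\nu([-1,1])\ge7/8$. If $\kappa<C_2$, then $\ell$ is bounded and the bound $\delta/16$ suffices. Otherwise take $k$ from Lemma 3, and put
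$$f^*(y)=\tfrac78f(y)+\tfrac1{8k}f(y/k).$$
This law belongs to $\mathcal N_0$. It meets the tail condition of Lemma 3, and $|\tilde f^*|\le\varphi$ because $\varphi$ is nonincreasing in $|t|$. It also satisfies (20) with index 1 and $\rho=1$. By (21), $\mathcal R_n(f^*)\ge c\delta k\ge c\delta\ell$. ∎

### Proof of Theorem 4

Put $k=\delta^{-1/p}$. For the upper bound, use (4) with this bandwidth, minimizing over the weakly compact set of laws $\xi,\zeta$ with $p$th absolute moment at most 1. The true pair is feasible. By (16) and (M), the fitted functions $D$ satisfy
$$E\sup_\pi\int|D\varphi|w_k\le C\delta k .$$
Each $D$ is the transform of a signed measure $\lambda$ with $\int|x|^p\,d|\lambda|\le C$.

Take a Schwartz function $q$ with $\tilde q=1$ on $[-1,1]$. Integration by parts gives
$$-\int D(t)\,k^2q'(kt)\,dt=i\int x\,\tilde q(x/k)\,d\lambda=D'(0)+O(k^{1-p}).$$
In the left integral, the range $|t|>1$ contributes $O(k^{1-p})$. By (7), the range $|t|\le1$ contributes at most $C\int|D\varphi|w_k$. The expected regret is thus at most $C(\delta k+k^{1-p})=2C\delta^{1-1/p}$.

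For the lower bound, let $\nu$ put mass $3/4$ at zero and mass $1/4$ on the density $e^{-|y|/k}/(2k)$. Let $\mu_\pm$ put mass $1-c\delta$ at zero and spread mass $c\delta$ uniformly on $\pm[0,k]$. Their $p$th absolute moments are at most $c$, and their means are $\pm c\delta k/2$.

The laws $\mu_\pm*\nu$ have the same atom, and their continuous parts have density ratio $1+O(c\delta)$. Hence $H^2\le\delta^2/4$ for small $c$. The proof of Lemma 2, with $\bar g=0$, gives regret at least $c\delta k/8$. ∎

### Proof of Theorem 5

On $|t|\le1/2$ we have $|W'|\le Cw_k$, so $|\hat\psi|\le Ck$. Since $W$ is even, $W'$ integrates to zero over this interval. We may therefore subtract 1 from $e^{ity}/\bar\phi$ in the definition of $\hat\psi$. Now
$$|e^{ity}/\bar\phi-1|\le6\big(|e^{ity}-1|+|\hat\phi_0-1|\big).$$
Minkowski's inequality and (9) give $\|\hat\psi(Y_a)\|_2\le C\sigma(k)$.

For $|g|\le1$ let $F_g(z)=e^{izg}/\tilde\mu_0(z)$. Since $|\tilde\mu_0(z)-1|\le e^{|z|}-1$, these functions are analytic and uniformly bounded on $|z|\le0.6$. We have
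$$\int\hat\psi(g+y)\,\nu(dy)=\operatorname{Re}\Big\{i\int_{-1/2}^{1/2}W'F_g\,\frac{\phi_0}{\bar\phi}\,dt\Big\}.$$
On $|t|\le1/2$, the first inequality in (7) and $|\tilde\mu_0|\ge\cos\frac12$ give $|\phi_0|\ge1/3$. Hence $|\phi_0/\bar\phi-1|\le12|\hat\phi_0-\phi_0|$. Replacing $\phi_0/\bar\phi$ by 1 thus changes the integral by at most $C\int|\hat\phi_0-\phi_0|w_k$, uniformly in $g$. By (9), this has mean at most $C\sigma(k)/\sqrt n$.

Integration by parts turns $i\int W'F_g$ into $-i\int WF_g'+O(e^{-k/4})$. Move the path of the last integral to the lower half of the circle $|z|=1/2$, and write $\sin3kz=(e^{3ikz}-e^{-3ikz})/(2i)$. Then move the term containing $e^{3ikz}$ to the upper half of the circle. The pole at zero contributes $F_g'(0)$.

At a point $z=x+iy$ of its own half circle, each of the two integrands is at most
$$Ce^{-k(|y|+x^2-y^2)}\le Ce^{-k(x^2+y^2)}=Ce^{-k/4}=Cn^{-1/2}.$$
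Since $-iF_g'(0)=g-V(\pi_0)$, this proves (6).

For the last assertion, condition on the pilot sample. The criterion, divided by $n$, has mean $\Delta(\pi)$ up to the uniform error in (6). By (M), its fluctuation about that mean, uniformly over $\Pi$, has expectation at most $C\delta\sigma(k)$. The regret is at most twice the sum of these two errors. ∎
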